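# Discretization Methods for Semi-Infinite Programming Problems without Compactness Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reemtsen's convergence theorem for discretization methods requires a bounded level set, or else a known bound on a solution. We show that neither is needed if the discrete problems are solved globally over a ball whose radius is raised and lowered by a suitable rule. For every feasible problem with continuous data on closed parameter and index sets, the upper limit of the computed values is the minimal value. The iterates have an accumulation point if and only if the problem is solvable, and every accumulation point is a solution. With rapidly decreasing tolerances, the radius becomes constant and the values converge for several classes of solvable problems, including all semialgebraic ones. We also prove that the general result is sharp among deterministic methods which inspect finitely many sections of the constraint function per iteration.

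**Key Words.** Nonlinear programming, semi-infinite programming, discretization, unbounded level sets, regularization, Chebyshev approximation.

## 1. Introduction

The problems studied here have the following form. Let $A\subseteq\mathbb R^n$ and $B\subseteq\mathbb R^s$ be nonempty closed sets, and let $f:A\to\mathbb R$ and $g:A\times B\to\mathbb R$ be continuous. Write $\|\cdot\|$ for the maximum norm. For $D\subseteq B$ and $\rho\ge0$, put

$$M(D):=\{a\in A\mid g(a,x)\le0,\ x\in D\},\qquad M_\rho(D):=\{a\in M(D)\mid \|a\|\le\rho\}.$$

The problems of minimizing $f$ over these two sets are denoted by $P[D]$ and $P_\rho[D]$, and their infima by $\mu(D)$ and $\mu_\rho(D)$, where $\inf\varnothing=+\infty$. A solution always means a global minimizer. We want to solve $P[B]$ by means of problems with finite sets $D$.

The sets $M_\rho(D)$ are compact. The value $\mu_\rho(D)$ is nondecreasing in $D$ and nonincreasing in $\rho$, and

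$$\lim_{\rho\to\infty}\mu_\rho(B)=\mu(B).\tag{1}$$

A feasible problem $P[B]$ is solvable exactly when $\mu_i(B)=\mu(B)$ for some $i\in\mathbb N=\{1,2,\dots\}$.

For compact $B$, Reemtsen (Ref. 1) analyzed a class of methods which contains the exchange method of Ref. 2. One solves $P[D_k]$ and then adds to $D_k$ a point of largest violation from a grid $B_{k+1}$. The grids are nested and become dense, and $D_0=B_0$. Theorem 2.1 of Ref. 1 assumes that

$$\{a\in M(B_0)\mid f(a)\le f(a_0)\}\ \text{ is bounded for some } a_0\in M(B).\tag{2}$$

It asserts that the values increase to $\mu(B)$, that the iterates have accumulation points, that all of these solve $P[B]$, and that the iterates converge if the solution is unique. Reemtsen points out that (2) is restrictive and hard to check. His Theorem 2.2 replaces it by the knowledge of a number $C$ with $\mu_C(B)=\mu(B)$.

Without such information the method can fail, even for linear problems. A standard example with a duality gap is

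$$A=[0,\infty)^2,\quad B=[0,1],\quad f(a)=a_1,\quad g(a,x)=x(1-a_1)-x^2a_2.\tag{3}$$

Here $\mu(B)=1$ is attained, while $\mu(D)=0$ for every finite $D$.

Compactness hypotheses remain standard in later work on nonconvex problems; see, e.g., Refs. 3–4. The work closest to ours is that of Jungen, Djelassi, and Mitsos (Ref. 5). They show that adaptive discretization can fail for unbounded variables, and they give relaxed assumptions under which it converges for certain problems of this kind. Convex problems can be treated under weaker boundedness assumptions (Ref. 6) or by proximal regularization (Ref. 7). Recent results for nonsmooth problems give conditions under which accumulation points, if present, are stationary (Ref. 8). We know of no earlier discretization method which is guaranteed to produce accumulation points, all of them optimal, for every solvable problem with continuous data.

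Section 2 gives such a method. It needs neither (2) nor a bound on a solution, and it uses no convexity or constraint qualification. The set $B$ may be unbounded, and the grids need not be nested. In this generality, the convergence statements of Ref. 1 hold along subsequences. In Section 3, we recover them for the whole sequence under (2) and under several other conditions, one of which covers (3). In Section 4, we show that subsequences cannot be avoided in general and that the radius must be allowed to decrease. Section 5 treats nonlinear Chebyshev approximation.

Several ingredients come from elsewhere. The argument for the feasibility of accumulation points is the classical one of Refs. 1–2. Keeping a guess until it is refuted, and arguing along the stages at which the guess happens to be right, is a device from computability theory (Refs. 9–10). So is the type of diagonal argument used in Section 4. Choosing the smallest ball on which a target is met is the idea of the residual method for ill-posed problems; see Ref. 11, which also discusses obstructions to regularization. Target values for the objective were used in semi-infinite programming in Ref. 12.

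## 2. Discretization Method

For $\delta>0$, call $D\subseteq B$ *$\delta$-dense* if, for each $x\in B$ with $\|x\|\le1/\delta$, there is $y\in D$ with $\|x-y\|\le\delta$. Put $\mathbb N_0:=\mathbb N\cup\{0\}$. Our only assumptions are the following.

**Assumption A1.** The sets $B_k\subseteq B$, $k\in\mathbb N_0$, are nonempty and compact. For each $\delta>0$, all but finitely many of them are $\delta$-dense.

**Assumption A2.** $M(B)$ is nonempty.

Finite sets satisfying A1 always exist. For compact $B$, A1 says that $B_k\to B$ in the Hausdorff metric. We measure violations by the continuous function

$$\gamma(a,x):=\begin{cases}g(a,x),&\text{if $B$ is compact},\\ \min\{g(a,x),\,(1+\|x\|)^{-1}\},&\text{otherwise}.\end{cases}$$

Since $\gamma$ has the same sign as $g$, we have the following feasibility criterion.

**(F)** Let $u_l\to u$ in $A$. If each $x\in B$ is the limit of points $w_l\in B$ with $\limsup_l\gamma(u_l,w_l)\le0$, then $u\in M(B)$.

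Two sequences are fixed in advance, independently of the problem. The first consists of tolerances $\delta_j>0$, $j\in\mathbb N$, with $\delta_j\to0$. The second consists of numbers $j_k\in\mathbb N_0$, $k\in\mathbb N_0$, among which every positive integer occurs infinitely often. Iteration $k$ tests the radius $j_k$, and $j_k=0$ means that no test is made.

**Algorithm 2.1.**

*Step 0.* Put $k:=0$, $D_0:=B_0$, and $C:=1$. Put $t_j:=-\infty$ and $\nu_j:=0$ for all $j\in\mathbb N$.

*Step 1.* Let $j:=j_k$. If $j=0$ or $M_j(D_k)=\varnothing$, go to Step 3. Otherwise, compute a solution $b_k$ of $P_j[D_k]$ and a maximizer $y_k$ of $\gamma(b_k,\cdot)$ on $B_{k+1}$. Go to Step 2 if

$$B_{k+1}\text{ is $\delta_j$-dense},\qquad \gamma(b_k,y_k)\le\delta_j,\qquad f(b_k)>t_j,\tag{4}$$

and to Step 3 if not.

*Step 2.* Put $\tau_k:=f(b_k)+1/j$, $t_j:=\tau_k$, and

$$c_k:=\min\{i\in\mathbb N\mid \mu_i(D_k)\le\tau_k\}.$$

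If $c_k\le C\le\min\{j,\nu_{c_k}\}$, keep $C$. Otherwise, put $C:=c_k$ and increase $\nu_{c_k}$ by one.

*Step 3.* As long as $M_C(D_k)=\varnothing$, increase $C$ by one. Put $C_k:=C$. Compute a solution $\hat a_k$ of $P_C[D_k]$ and a maximizer $x_k$ of $\gamma(\hat a_k,\cdot)$ on $B_{k+1}$.

*Step 4.* Take any $D_{k+1}\subseteq B$ which contains $D_k$, $x_k$, and, if it was computed, $y_k$. Increase $k$ by one and return to Step 1.

The number $t_j$ is a guess for an upper bound on $\mu_j(B)$. When a sufficiently accurate test refutes it, the guess is raised, and $c_k$ is the smallest radius compatible with the new guess. The counters $\nu_j$ prevent $C$ from oscillating forever in a bounded range. If $B_0$ is finite and only the required points are added, then all $D_k$ are finite.

**Theorem 2.1.** Let A1 and A2 hold. Then Algorithm 2.1 has the following properties.

(a) Every step can be carried out.

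(b) We have
$$\limsup_{k\to\infty}f(\hat a_k)=\mu(B),$$
also when $\mu(B)$ is not attained or equals $-\infty$. If $P[B]$ is solvable, then $f(\hat a_k)\le\mu(B)$ for all large $k$.

(c) The sequence $\{\hat a_k\}$ has an accumulation point if and only if $P[B]$ is solvable. Every accumulation point is a solution of $P[B]$.

(d) If $P[B]$ has exactly one solution, then $\{\hat a_k\}$ has bounded subsequences, and each of them converges to this solution.

**Proof.** Let $i_0$ be the least $i\in\mathbb N$ with $M_i(B)\ne\varnothing$. Since $M(B)\subseteq M(D_k)$, Step 3 raises $C$ only while $C<i_0$. All minimizers and maximizers are sought on nonempty compact sets. In Step 2, $c_k$ exists and is at most $j$. This proves (a).

Let $U$ be the set of those $k$ for which Step 2 is executed. For such $k$, Step 2 leaves $c_k\le C\le j_k$. As $M_{c_k}(D_k)\ne\varnothing$, Step 3 then does not change $C$. Hence

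$$c_k\le C_k\le j_k,\qquad k\in U.\tag{5}$$

*Part 1: Accumulation points are feasible.* Let $(u_k,z_k)$ stand either for $(\hat a_k,x_k)$ or for $(b_k,y_k)$. Suppose that $u_k\to u$ along an infinite index set $K$. Then $u\in A$, and we claim that

$$\limsup_{k\in K}\gamma(u_k,z_k)\le0,\qquad u\in M(B).\tag{6}$$

If the inequality fails, we may shrink $K$ so that $\gamma(u_k,z_k)\ge\epsilon>0$ on $K$. In both cases of the definition of $\gamma$, these $z_k$ are bounded. We may therefore also assume $z_k\to z\in B$, and then $g(u,z)\ge\epsilon$.

For $k<l$ in $K$, however, $z_k\in D_l$, so that $g(u_l,z_k)\le0$. Letting first $l$ and then $k$ tend to infinity gives $g(u,z)\le0$, a contradiction.

By A1, each $x\in B$ is the limit of points $w_k\in B_{k+1}$. Since $\gamma(u_k,w_k)\le\gamma(u_k,z_k)$, criterion (F) completes the proof of (6).

*Part 2: Fixed radii.* We show that

$$\lim_{k\to\infty}\mu_j(D_k)=\mu_j(B),\qquad j\in\mathbb N.\tag{7}$$

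The sequence on the left is nondecreasing and does not exceed $\mu_j(B)$. If some $M_j(D_k)$ is empty, both sides equal $+\infty$. Otherwise, $b_k$ is defined for the infinitely many $k$ with $j_k=j$. These points have an accumulation point $u$, which lies in $M_j(B)$ by (6). Thus $\mu_j(B)\le f(u)=\lim_k\mu_j(D_k)$.

*Part 3: The last guess for each radius is correct.* Fix $j$. The first update of $t_j$ makes it finite, and each later update raises it by more than $1/j$. Since $f$ is bounded on $\{a\in A\mid\|a\|\le j\}$, only finitely many $k\in U$ satisfy $j_k=j$. Let $t_j^*$ be the final value of $t_j$.

Now let $j\ge i_0$, and consider the indices $k$ with $j_k=j$. The corresponding $b_k$ exist and are bounded. By A1 and (6), the first two conditions in (4) hold for all large such $k$. The third must therefore eventually fail, which means $\mu_j(D_k)\le t_j^*$. By (7), $t_j^*\ge\mu_j(B)>-\infty$. In particular, $t_j$ is updated at least once. If $k(j)\in U$ is the index of its last update, then

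$$\tau_{k(j)}\ge\mu_j(B)\ge\mu(B),\qquad j\ge i_0.\tag{8}$$

The indices $k(j)$ are distinct, so $U$ is infinite. Moreover, $j_k\to\infty$ along $U$. From $\tau_k\le\mu_{j_k}(B)+1/j_k$ and (1), we obtain

$$\limsup_{k\in U}\tau_k\le\mu(B).\tag{9}$$

*Part 4: Radii which are too small are abandoned.* Let $i\in\mathbb N$ satisfy $\mu_i(B)>\mu(B)$. By (7) and (9), we have $\mu_i(D_k)>\tau_k$ for all large $k\in U$. For these $k$, it follows that $C_k\ge c_k>i$. Since $U$ is infinite and $C$ can decrease only in Step 2, we conclude that

$$\mu_i(B)>\mu(B)\quad\Longrightarrow\quad C_k>i\ \text{ for all large }k.\tag{10}$$

*Part 5: Proof of (b).* Let $t>\mu(B)$ be real, and let $i\in\mathbb N$ be minimal with $\mu_i(B)\le t$. Then $C_k\ge i$ for all large $k$. This is trivial for $i=1$, and otherwise it follows from (10) applied to $i-1$. Consequently, for large $k$,

$$f(\hat a_k)=\mu_{C_k}(D_k)\le\mu_i(B)\le t.$$

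If $P[B]$ is solvable, the same argument works with $t=\mu(B)$.

For the opposite inequality, take $k=k(j)$. By (5) and (8),

$$f(\hat a_k)\ge\mu_j(D_k)=\tau_k-1/j\ge\mu(B)-1/j.$$

Letting $j\to\infty$ proves (b).

*Part 6: Proof of (c) and (d).* An accumulation point of $\{\hat a_k\}$ is feasible by (6) and has value at most $\mu(B)$ by (b). So it solves $P[B]$.

Conversely, let $P[B]$ be solvable, and choose $i^*\in\mathbb N$ with $\mu_{i^*}(B)=\mu(B)$. By (8),

$$\mu_{i^*}(D_{k(j)})\le\mu(B)\le\tau_{k(j)},$$

so that $c_{k(j)}\le i^*$ for all $j\ge i_0$. Hence some number $c$ occurs as $c_k$ for infinitely many $k\in U$.

Consider all $k\in U$ with $c_k=c$. If Step 2 takes its second alternative for infinitely many of them, then $C_k=c$ infinitely often. If not, then $\nu_c$ has a finite final value, and this value bounds $C_k$ for all large such $k$. In both cases, $\|\hat a_k\|\le C_k$ shows that $\{\hat a_k\}$ has a bounded subsequence. This proves (c), and (d) is an immediate consequence. □

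**Remark 2.1.** An iteration with $j_k=0$ is an iteration of the regularized method of Ref. 1, apart from the feasibility check and our more general sets. A test costs one further discrete problem. Step 2 costs another one, since $c_k$ can be found by minimizing $\|a\|$ subject to $a\in M(D_k)$ and $f(a)\le\tau_k$. The tests may be placed arbitrarily sparsely. Only finitely many $t_j$ and $\nu_j$ differ from their initial values at any time.

## 3. Problems for Which the Radius Becomes Constant

We now give conditions under which the conclusions of Ref. 1 hold for the whole sequence. The algorithm is not told which condition is satisfied, nor any of the constants involved.

For $\theta\in\mathbb R$, let $\mu^\theta$ be the infimum of $f$ over all $a\in A$ with $g(a,\cdot)\le\theta$ on $B$. Following Ref. 13, we call $P[B]$ *calm* if there is $L\ge0$ such that

$$\mu^\theta\ge\mu(B)-L\theta\quad\text{for all small }\theta>0.\tag{11}$$

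We also consider the condition that, for some $H,\alpha,\beta>0$,

$$|g(a,x)-g(a,y)|\le H(1+\|a\|)^\beta\|x-y\|^\alpha,\qquad a\in A,\ x,y\in B.\tag{12}$$

Finally, we use three classes of sets and functions: the semialgebraic ones, the globally subanalytic ones, and those definable in $\mathbb R_{\rm an,exp}$, the real field with restricted analytic functions and the exponential function. We need the following facts from Refs. 14–15.

- Each class is closed under first-order definitions with real parameters.
- A function $\phi:[1,\infty)\to\mathbb R$ in one of the first two classes satisfies $\phi(\rho)\le\rho^N$ for some $N$ and all large $\rho$.
- In the third class, the same holds with $\exp_N(\rho)$ in place of $\rho^N$, where $\exp_N$ is the $N$th iterate of $\exp$.

Our conditions are as follows.

**(C1)** The set $\{a\in M(D_m)\mid f(a)\le\mu(B)\}$ is bounded for some $m$.

**(C2)** The set $A$ is convex, $f$ and all $g(\cdot,x)$ are quasiconvex, and the solution set of $P[B]$ is bounded.

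**(C3)** The set $B$ is compact, $P[B]$ is calm, and $\delta_j\le e^{-j}$ for all $j$. In addition, either $B_k=B$ for all $k\ge1$, or (12) holds.

**(C4)** The data $A,B,f,g$ are semialgebraic or globally subanalytic, and $\delta_j\le e^{-j}$ for all $j$. Alternatively, they are definable in $\mathbb R_{\rm an,exp}$, and $\delta_j\le1/\exp_j(j)$ for all $j$.

Condition (2) implies both (C1) and the solvability of $P[B]$. The single choice $\delta_j=1/\exp_j(j)$ is admissible in all four conditions.

**Theorem 3.1.** Let A1 and A2 hold.

(a) Suppose that $P[B]$ is solvable and that one of (C1)–(C4) is satisfied. Then, from some index on, $C_k$ is constant and
$$f(\hat a_k)\le f(\hat a_{k+1})\le\mu(B).$$
Moreover, $f(\hat a_k)\to\mu(B)$, the sequence $\{\hat a_k\}$ is bounded, and its distance to the solution set tends to zero. In particular, it converges if the solution is unique.

(b) Under (C3) or (C4), $f(\hat a_k)\to\mu(B)$ even if $P[B]$ has no solution.

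**Proof.** If $\mu(B)=-\infty$, only (b) applies, and it follows from Theorem 2.1(b). So let $\mu(B)$ be finite. We keep the notation of the previous proof and first show that (C3) and (C4) each imply

$$\tau_k\ge\mu(B)\quad\text{for all large }k\in U.\tag{13}$$

Recall that $j:=j_k$ tends to infinity along $U$.

Assume (C3). For large $j$, all points of $B$ have norm at most $1/\delta_j$. Hence (4) gives, on all of $B$,

$$g(b_k,\cdot)\le\theta_j:=\delta_j+H(1+j)^\beta\delta_j^\alpha,$$

where the second term is omitted if $B_{k+1}=B$. Since $j\theta_j\to0$, (11) yields $f(b_k)\ge\mu(B)-1/j$ for large $k\in U$. This is (13).

Assume (C4). For real $\rho\ge1$ and $\delta\in(0,1]$, let $W(\rho,\delta)$ be the set of all $a\in A$ such that

$$\|a\|\le\rho,\qquad f(a)\le\mu(B)-1/\rho,\qquad \{y\in B\mid\gamma(a,y)\le\delta\}\ \text{is $\delta$-dense}.$$

This set grows with $\delta$. For fixed $\rho$, it is empty when $\delta$ is small. Otherwise, points $u_l\in W(\rho,1/l)$ would have an accumulation point, which would be feasible by (F) and would have a value below $\mu(B)$. Therefore

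$$\eta(\rho):=\sup\{\delta\in(0,1]\mid W(\rho,\delta)=\varnothing\}$$

is positive.

The function $1/\eta$ has a first-order definition in terms of the data, so it belongs to the same class. The growth bounds quoted above give $\delta_j<\eta(j)$, and hence $W(j,\delta_j)=\varnothing$, for large $j$. By (4), $b_k$ meets the first and the third requirement for membership in $W(j,\delta_j)$. It must thus violate the second, which proves (13).

We turn to (a) and show next that $\{c_k\}_{k\in U}$ is bounded. Choose $i^*$ with $\mu_{i^*}(B)=\mu(B)$. Under (C3) or (C4), (13) gives $c_k\le i^*$ for large $k\in U$.

In the other two cases, it suffices to bound $b_k$ along $U$, because $c_k\le\|b_k\|+1$. For large $k\in U$, we have $j_k\ge i^*$ and thus $f(b_k)\le\mu(B)$. Since $b_k\in M(D_m)$ for $k\ge m$, this settles (C1).

Under (C2), let $\hat a$ be a solution, and let $R$ be larger than the norm of every solution. Suppose that $\|b_k\|>R$ for infinitely many $k\in U$. For these $k$, take a point $u_k$ of norm $R$ on the segment from $\hat a$ to $b_k$. The functions $\gamma(\cdot,y)$ are quasiconvex. So, for large such $k$,

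$$f(u_k)\le\mu(B),\qquad \gamma(u_k,y)\le\delta_{j_k},\quad y\in B_{k+1}.$$

By A1 and (F), any accumulation point of $\{u_k\}$ is a solution of norm $R$, which is impossible.

Thus, in all four cases, there is an integer $N\ge i_0$ with $c_k\le N$ for all $k\in U$. Then $C\le N$ throughout the algorithm. For large $k\in U$, we have $j_k\ge N$, so Step 2 can lower $C$ only if $\nu_{c_k}<C\le N$. Each such event increases $\nu_{c_k}$, and hence there are at most $N^2$ of them.

It follows that $C_k$ is eventually nondecreasing and therefore eventually equal to a constant $C^*$. By (10), $\mu_{C^*}(B)=\mu(B)$. For large $k$, the values $f(\hat a_k)=\mu_{C^*}(D_k)$ are nondecreasing, and they tend to $\mu(B)$ by (7). The remaining claims of (a) follow from the boundedness of $\{\hat a_k\}$ and Theorem 2.1(c).

For (b), note that $C_k\ge i_0$ for large $k$ by (10). From then on, the radius changes only in Step 2. Let $k$ be large, and let $l$ be the largest element of $U$ with $l\le k$. Then $C_k=C_l$, and (5) and (13) give

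$$f(\hat a_k)\ge f(\hat a_l)\ge\tau_l-1/j_l\ge\mu(B)-1/j_l.$$

Since $j_l\to\infty$ as $k\to\infty$, Theorem 2.1(b) completes the proof. □

**Remark 3.1.** Problem (3) is semialgebraic. With $\delta_j=e^{-j}$, Algorithm 2.1 therefore produces bounded iterates whose values tend to $1$, although every unregularized finite discretization has the value $0$.

**Remark 3.2.** The function $\theta\mapsto\mu^\theta$ is monotone, so it is differentiable at almost every point at which it is finite; compare Ref. 13. Let $B$ be compact, $B_k=B$ for $k\ge1$, and $\delta_j\le e^{-j}$. For arbitrary continuous $f$ and $g$, Theorem 3.1(a) then applies to the constraint function $g-\theta$ for almost every $\theta$ for which the corresponding problem is solvable.

## 4. Sharpness of the Convergence Theorem

The differences between Theorems 2.1 and 3.1 are not caused by our particular algorithm. To show this, we fix

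$$J_m:=[2m,2m+1],\qquad A:=\{0\}\cup\bigcup_{m\in\mathbb N}J_m,\qquad B:=[0,1],$$

and we put $f(0):=1$ and $f(a):=1/a$ for $a\ne0$. Let $\mathcal G$ be the set of all $g\in C^\infty(\mathbb R\times B)$ for which $M(B)$ is nonempty and compact. Since $f$ is strictly decreasing on $A$, each of these problems has exactly one solution, namely the largest element of $M(B)$.

By a *method* we mean a deterministic rule which performs a sequence of actions, each determined by the answers received before. An action is one of the following:

- asking for the whole function $g(\cdot,x)$ at a point $x\in B$;
- asking for the whole function $g(a,\cdot)$ at a point $a\in A$;
- announcing a real number as output.

For each $g\in\mathcal G$, there must be infinitely many outputs. No limit is placed on computation. Thus a method can solve discrete problems globally and maximize $g(a,\cdot)$ exactly over $B$. Algorithm 2.1, with finite sets $D_k$ and fixed rules for its choices, fits this model.

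**Theorem 4.1.**

(a) No method has outputs which converge to $\mu(B)$ for every $g\in\mathcal G$.

(b) No method has outputs which converge to the solution of $P[B]$ for every $g\in\mathcal G$.

(c) Suppose that the outputs of a method are always radii $0\le C_0\le C_1\le\cdots$. Let $D_k$ be any set of points $x$ asked before the output $C_k$, and let $\hat a_k$ solve $P_{C_k}[D_k]$. Then, for some $g\in\mathcal G$, the solution of $P[B]$ is not an accumulation point of $\{\hat a_k\}$.

**Proof.** We construct $g$ as a series while the method runs, and we answer each question from the current partial sum.

Let $V\subset(1,\infty)$ be a bounded open set containing none of the points $a$ for which an answer has been given. To *exclude* $V$ means to add a term $\psi(a)\varphi(x)$ of the following kind. The function $\psi\in C^\infty(\mathbb R)$ is positive on $V$ and zero elsewhere. The function $\varphi\ge0$ is a nonzero polynomial which vanishes at all points $x$ asked so far. We scale the $i$th term so that its derivatives of orders $0,\dots,i$ are bounded by $2^{-i}$ on $\mathbb R\times B$.

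The sum $g$ is then of class $C^\infty$. Each new term vanishes on all sections delivered earlier, so all answers are correct for $g$. Moreover, $M(B)$ is $A$ minus the union of the excluded sets, and it contains $0$.

We maintain two protected indices $p<q$, initially $1$ and $2$. Certain outputs, specified below, are called *signals*. Action number $l=1,2,\dots$ is treated by three rules.

(R1) If the action asks for $g(a,\cdot)$ at a new point $a\ne0$, then, before answering, exclude an open interval around $a$ of length at most $2^{-l-3}$ which contains no point of $A$ asked earlier.

(R2) If the action is a signal, replace $(p,q)$ by $(q,\max\{q,l\}+1)$.

(R3) Afterward, *clear* $J_m$ for each $m\le l$ with $m\notin\{p,q\}$. That is, exclude $(2m-\tfrac12,2m+\tfrac32)$ minus the finitely many points $a$ asked so far.

By (R1), a cleared interval $J_m$ is excluded completely. An interval with a currently protected index has never been cleared. It has lost only points of the intervals in (R1), whose total length is at most $1/8$.

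If there are finitely many signals, then $p$ and $q$ have final values, and all other intervals are cleared. In this case $M(B)$ is compact, the solution lies in $[2q+\tfrac34,2q+1]$, and $\mu(B)\le1/4$.

If there are infinitely many signals, then $p\to\infty$, and every $J_m$ is cleared. In this case $M(B)=\{0\}$ and $\mu(B)=1$.

In both cases $g\in\mathcal G$, so the method gives infinitely many outputs.

For (a), let the signals be the outputs below $1/2$. Either the outputs are eventually at least $1/2$ while $\mu(B)\le1/4$, or they are infinitely often below $1/2$ while $\mu(B)=1$.

For (b), let the signals be the outputs above $1$. Either the outputs are eventually at most $1$ while the solution exceeds $4$, or they are infinitely often above $1$ while the solution is $0$.

For (c), an output $C_k$ is a signal if $C_k\ge2q+\tfrac12$ for the current $q$. If there are finitely many signals, then eventually $\hat a_k\le C_k<2q+\tfrac12$, while the solution is at least $2q+\tfrac34$.

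Suppose that there are infinitely many signals. Consider any output $C_k$ from the first signal on, together with the value of $p$ just after it. Since the radii do not decrease, $C_k\ge2p+\tfrac12$. Some point of $[2p,2p+\tfrac12]$ has not been excluded at this time. All later terms vanish for $x\in D_k$, so this point belongs to $M_{C_k}(D_k)$. Hence $\hat a_k\ge2p$. Thus $\hat a_k\to\infty$, while the solution is $0$. □

Within this model, the upper limit in Theorem 2.1(b) therefore cannot be made a limit. Nor can one retain that upper limit and have $f(\hat a_k)\le\mu(B)$ for all $k$, since the running maxima would then converge to $\mu(B)$. The subsequences in Theorem 2.1(d) cannot be replaced by the whole sequence. Finally, Theorem 2.1(c) cannot be obtained by merely enlarging the ball, however slowly or adaptively this is done.

## 5. Application to Nonlinear Chebyshev Approximation

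Let $B$ be compact, let $Q\subseteq\mathbb R^{n-1}$ be nonempty and closed, and let $r:B\to\mathbb R$ and $F:Q\times B\to\mathbb R$ be continuous. Put

$$E(p):=\max_{x\in B}|r(x)-F(p,x)|,\qquad d:=\inf_{p\in Q}E(p).$$

A *best parameter* is a point $p\in Q$ with $E(p)=d$. Discretization methods for this problem were studied in Ref. 16. It takes the form $P[B]$ with

$$a=(p,\lambda),\quad A=Q\times\mathbb R,\quad f(a)=\lambda,\quad g(a,x)=|r(x)-F(p,x)|-\lambda.$$

**Corollary 5.1.** Let A1 hold, and let $\hat a_k=(p_k,\lambda_k)$ be generated by Algorithm 2.1.

(a) We have $\limsup_k\lambda_k=d$. The sequence $\{p_k\}$ has an accumulation point if and only if a best parameter exists, and every accumulation point is a best parameter.

(b) Suppose also that $\delta_j\le e^{-j}$ for all $j$, and that either $B_k=B$ for all $k\ge1$ or (12) holds. Then $\lambda_k\to d$. If a best parameter exists, then $\{p_k\}$ is bounded and $E(p_k)\to d$.

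**Proof.** Assumption A2 holds because $(p,E(p))$ is feasible for each $p\in Q$. Since $D_k\neq\varnothing$, we have $\lambda_k\ge0$. By Theorem 2.1(b), $\{\lambda_k\}$ is therefore bounded, and (a) follows from Theorem 2.1(b),(c). Furthermore, $\mu^\theta=d-\theta$, so the problem is calm. Hence (C3) holds in the situation of (b), and Theorem 3.1 and the continuity of $E$ give the result. □

**Example 5.1.** Let $r$ be Hölder continuous, and let

$$F(p,x)=\sum_{i=1}^m\sigma_i\max\{0,\,w_i^Tx+\kappa_i\},$$

where $p$ collects the unrestricted parameters $\sigma_i,w_i,\kappa_i$. Every function in this family has an unbounded set of parameter vectors, since $\sigma_i$ can be scaled against $(w_i,\kappa_i)$ and is arbitrary when the latter vanishes. So (2) fails for every choice of $B_0$. Condition (12), however, is satisfied. With finite grids and $\delta_j\le e^{-j}$, Corollary 5.1 gives $\lambda_k\to d$. The parameters stay bounded if a best approximation exists, and $\|p_k\|\to\infty$ otherwise.

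## 6. Conclusions

With a radius that may both grow and shrink, discretization produces accumulation points exactly for the solvable problems among all feasible ones with continuous data, and all these points are solutions. No bounded level set, a priori bound, or compact index set is required. The convergence of the whole sequence asserted in Ref. 1 is recovered under the hypothesis made there and under (C2)–(C4), whereas no method in the model of Section 4 achieves it in general.

The results are qualitative. As in Ref. 1, the discrete problems must be solved globally. We give no rate of convergence and have made no numerical tests. The tolerances in (C3) and (C4) were chosen to serve whole classes of problems at once, and it would be useful to know how far they can be relaxed for particular applications.
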